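# Minimax Regret for Conversational Generalized Linear Bandits with Hybrid Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A conversational recommender learns from rewards on items and from comparisons between key-terms. Zou, Zeng and Zuo recently bounded the regret of this problem under generalized linear feedback, but its optimal regret was unknown. We determine the leading term of the minimax regret up to logarithmic factors. Suppose that the comparisons span $r$ of the $d$ dimensions. Under the same assumptions, we replace the factors $d(d-r)$ and $dr$ in their bound by $(d-r)^2$ and $r^2$, in both the leading and the lower-order terms. If the candidate sets are fixed in advance and have at most $K$ arms, the factors in the leading term drop further, to at most $(d-r)\log(2K)$ and $r\log(2K)$. Our lower bound holds for every conversation schedule and for a prescribed sequence of optimal-arm curvatures. Without conversations, the algorithm has regret $\tilde O(\sqrt{dT\log K/\kappa_\star}+\kappa d^2)$, which also improves the best bound we know for $K$-armed logistic contextual bandits without context diversity.

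## 1 Introduction

A conversational recommender system can ask about a whole group of items, identified by a key-term, before it recommends one of them. Zhang et al. [2] modeled this as a contextual bandit with a budget of extra queries, and Yang et al. [3] studied a version in which all feedback is pairwise.

The two channels need not give the same kind of feedback. A restaurant guide, for instance, sees whether a suggestion is clicked, and it may also ask which of two cuisines the user likes better. Zou, Zeng and Zuo [1] describe this hybrid situation by two generalized linear models (GLMs) with a common parameter. Their algorithm HyConUCB improves on reward-only learning in the subspace $U$ spanned by the comparisons.

That guarantee rests on one confidence ellipsoid of radius about $\sqrt d$. The radius is paid even when only one direction lies outside $U$, and even when few arms are offered. The guarantee also values every conversation at the curvature of the least informative comparison, and it has no accompanying lower bound.

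We remove these losses with an algorithm called Conversational Elimination with Hybrid Feedback (HyConElim). Table 1 summarizes the results.

**Table 1.** Regret for the schedule $b(t)=\lfloor\rho t\rfloor$, up to logarithmic factors and model constants.

| Result | Candidate sets | Leading term | Lower-order term |
|---|---|---|---|
| Reward-only [4] | adaptive | $d\sqrt{T/\kappa_\star}$ | $\kappa d^2$ |
| Reward-only, logistic [5] | oblivious | $\kappa\sqrt{dT\log K}$ | $\kappa^{2.5}d^{2.5}$ |
| HyConUCB [1] | adaptive | $(\sqrt{dk}+\sqrt{dr/\varphi})\sqrt{T/\kappa_\star}$ | $\kappa dk+\frac{dr}{\kappa^{-1}+\eta}$ |
| **HyConElim** | adaptive | $(k+r/\sqrt{\varphi})\sqrt{T/\kappa_\star}$ | $\kappa k^2+\frac{r^2}{\kappa^{-1}+\eta}$ |
| **HyConElim** | oblivious | $(\sqrt{k\ell_k}+\sqrt{r\ell_r/\varphi})\sqrt{T/\kappa_\star}$ | $\kappa k^2+\frac{r^2}{\kappa^{-1}+\eta}$ |
| **Lower bound** | oblivious | $(\sqrt{k\ell_k}+\sqrt{r\ell_r/\varphi})\sqrt{T/\kappa_\star}$ | |

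Here $k=d-r$, $\ell_n=\min\{n,\log(2K)\}$ and $\varphi=1+\eta/\bar v$. The curvature parameters $\kappa,\kappa_\star,\bar v$ and the information rate $\eta$ are those of [1], recalled in Section 5. The last row is Theorem 6.1 with constant curvature and large $T$.

Our contributions are the following.

- We prove a **sharper regret bound** (Theorem 5.1). It improves the dimension dependence, uses the information of the best query design, and has no polynomial factor of the parameter norm in its leading term.
- We prove a **matching lower bound** (Theorem 6.1). It shows that the dependence on $d$, $r$, $K$, the schedule and the curvatures is optimal up to logarithms.
- We obtain an **optimal leading term for $K$-armed generalized linear bandits** with changing oblivious arm sets, no conversations and no diversity assumption.
- We show that conversations with full coverage give a **logarithmic dependence on the size of the arm pool** even for adaptive candidate sets (Proposition 7.1).

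## 2 Related Work

**Conversational Bandits.** The closest work is [1], whose model we adopt. For linear feedback, Li et al. [6] analyze phased elimination on fixed arm sets. Liu et al. [7] give an $\tilde O(\sqrt{dT})$ upper bound that treats the key-term coverage parameters as constants, and an $\Omega(\sqrt{dT})$ lower bound. We track coverage explicitly, because a query of bounded norm supplies only $O(1/r)$ information per direction on average.

**Generalized Linear Bandits.** Without conversations and with unrestricted arm sets, the rate is $d\sqrt{T/\kappa_\star}$ [4, 8]. With $K$ arms, rates of order $\sqrt{dT}$ are known under context diversity [9, 10] and for a fixed arm set [11]. Bae and Lee [5] remove the diversity assumption for logistic rewards, at the price of a factor $\kappa$ in the leading term. Jin [12] shows that $\sqrt{dT\log K}$ is unattainable for adaptive $K$-arm menus, even with linear rewards. The two kinds of candidate sets must therefore be distinguished.

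**Hybrid and Auxiliary Feedback.** Zeng et al. [13] study best-arm identification from rewards and comparisons. Vijayan et al. [14] prove effective-dimension upper bounds, and lower bounds, for linear bandits with a fixed arm set and a fixed offline design. Like them, we reserve separate auxiliary data for each accuracy level.

**Earlier Ideas Used Here.** Elimination by levels is due to [15, 16]. Strong regularization on an approximately known subspace comes from LowOFUL [17]. Uncertainty-dependent sample weights appear in [18], and context-triggered warm-up rounds in [19]. Lemma 4.1 combines the PAC-Bayesian argument of [4] with Gaussian mixing [20, 21]. Lemma 4.2 combines the midpoint argument of [1, Appendix A.3] with eluder-type counting [22]. Lemma 4.3 uses the linearization of [9, 10]. The lower bound uses Assouad's method. Related lower bounds treat finite arm sets [23] and prescribed variance sequences [24].

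## 3 Problem Formulation

### 3.1 Generalized Linear Model

A response with natural parameter $u\in\mathbb R$ has density $\exp\{(yu-m(u))/a\}$ with respect to a base measure. Its mean is $\mu(u)=m'(u)$, and we write $\nu=\dot\mu/a$. Rewards and comparisons follow two known models of this form, marked by the subscripts $\mathrm c$ and $\mathrm d$.

As in [1], both functions $m$ are $C^3$, the derivatives $\dot\mu$ are positive and bounded, and $|\ddot\mu|\le R_s\dot\mu$. Put $M=\max\{1,R_s,\sup\sqrt{\nu_{\rm c}},\sup\sqrt{\nu_{\rm d}}\}$. For either model,
$$
\nu\le M^2,\qquad \nu(u')\le e^{M|u-u'|}\nu(u). \tag{1}
$$
In particular, $\nu(u')\le2\nu(u)$ whenever $|u-u'|\le 5/(8M)$.

### 3.2 Conversational Generalized Linear Bandits with Hybrid Feedback

The unknown parameter $\theta^\star\in\mathbb R^d$ has norm at most a known $S\ge1$. Arms come from a finite pool $\mathcal A$ and have features of norm at most one. Each key-term feature is a known weighted average of arm features. The finite query pool $\mathcal Q$ consists of the differences of key-term features, so $\|q\|\le2$ on $\mathcal Q$. Let $U=\operatorname{span}\mathcal Q$, $r=\dim U$ and $k=d-r$. We write $P_E$ for the orthogonal projection onto a subspace $E$.

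The schedule $b$ is nondecreasing and integer-valued, with $b(0)=0$. There are $T\ge2$ rounds. In round $t$ the learner receives a candidate set with features $\mathcal X_t$ and asks $b(t)-b(t-1)$ queries. The answer to $q$ follows model $\mathrm d$ with natural parameter $q^\top\theta^\star$. The learner then plays $x_t\in\mathcal X_t$ and sees a reward from model $\mathrm c$ with natural parameter $x_t^\top\theta^\star$. With $x_{t,\star}$ an optimal arm, the regret is
$$
R(T)=\sum_{t=1}^T\big[\mu_{\rm c}(x_{t,\star}^\top\theta^\star)-\mu_{\rm c}(x_t^\top\theta^\star)\big].
$$

We consider two settings.

- **Adaptive.** The candidate sets have any size and may depend on the past. Put $\ell=\infty$.
- **Oblivious.** The candidate sets are fixed in advance and have at most $K$ arms, for a known $K\ge2$. Put $\ell=\log(2K)$.

In both, let $\ell_n=\min\{n,\ell\}$. For $r\ge1$ we measure the quality of the queries by
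$$
\sigma_\star=\max_{p}\ \lambda_{\min,U}\Big(\sum_{q\in\mathcal Q}p_q\,\nu_{\rm d}(q^\top\theta^\star)\,qq^\top\Big),\qquad c_\star=\min_{q\in\mathcal Q}\nu_{\rm d}(q^\top\theta^\star). \tag{2}
$$
The maximum is over distributions on $\mathcal Q$, and $\lambda_{\min,U}$ is the least eigenvalue on $U$. The learner knows neither quantity. Taking traces gives $\sigma_\star r\le4M^2$.

The corresponding constant in [1, Appendix A.2] is $\sigma=\frac{\xi}{1+\xi}c_\star\max_p\lambda_{\min,U}(\sum_qp_qqq^\top)$, with a tuning parameter $\xi\in(0,1)$. It satisfies $\sigma\le\sigma_\star$ and $\sigma\le4c_\star/r$.

## 4 Hybrid Conversational Elimination Algorithm

Fix $\delta\in(0,1)$, and set
$$
N=T+b(T),\qquad L=3\log(4dMSN/\delta),\qquad J=\lceil\log_2(dN)\rceil,
$$
$$
\epsilon_j=\frac{2^{-j}}{4M},\qquad \beta_j(n)=60\sqrt{L\,(1+\ell_n+4^{-j}n)}.
$$
Then $J+1\le L$ and $\log(1+44M^2S^2N)\le L$. The symbol $\lesssim$ hides absolute constants only.

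### 4.1 Confidence Sequences

A *stream* is a subsequence of the observations of one feedback type. Its $s$-th member has a feature $z_s$, a weight $\alpha_s\in(0,1]$ and a response $y_s$. Membership, feature and weight are decided before the response is seen. For streams of comparisons, the ambient space is $U$ and $\theta^\star$ stands for $P_U\theta^\star$. Define
$$
u_s=z_s^\top\theta^\star,\qquad \xi_s=\frac{y_s-\mu(u_s)}a,\qquad \psi_s(w)=\frac{m(u_s+w)-m(u_s)-w\mu(u_s)}a,
$$
$$
D_i(h)=\sum_{s\le i}\big[\alpha_s\xi_s z_s^\top h-\psi_s(\alpha_sz_s^\top h)\big].
$$
The function $\psi_s$ is the conditional log-moment generating function of $\xi_s$. Hence $e^{D_i(h)}$ is a martingale with mean one.

**Lemma 4.1.** *Fix a stream and a deterministic matrix $A\succ0$. With probability at least $1-e^{-L}$, the following holds for all $i$, all $h$, and all $Q\succeq A$ with $\max_{s\le i}\|\alpha_sz_s\|_{Q^{-1}}\le1/(3M)$:*
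$$
D_i(h)\le\frac14\|h\|_A^2+\log\frac{\det Q}{\det A}+2L+11\sum_{s\le i}\nu(u_s)\|\alpha_sz_s\|_{Q^{-1}}^2. \tag{3}
$$

The right side involves only the curvature at the true parameter, however large $h$ is.

We build two procedures on this lemma. Each receives a subspace $E$ of codimension $n$ in its ambient space and a center $\vartheta\in E$, whose error is $\tilde\vartheta=\vartheta-P_E\theta^\star$. Each is paired with a matrix $A=S^{-2}I+\Lambda P_E$. We call a procedure *uninformed* if $E=\{0\}$.

**The localizer.** Let $\gamma=25nL$ and $\Lambda=1600\gamma/\epsilon_0^2$, and use unit weights. Let $\mathcal L_i$ be the negative log-likelihood of the first $i$ observations of the stream. Define the nested convex sets
$$
\mathcal C_0=\{\theta:\|\theta\|\le S,\ \|P_E\theta-\vartheta\|\le\epsilon_0/80\},\qquad
\mathcal C_i=\{\theta\in\mathcal C_{i-1}:\mathcal L_i(\theta)\le\min_{\mathcal C_{i-1}}\mathcal L_i+\gamma\}.
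$$
If $\mathcal C_0$ is empty, replace it by the ball of radius $S$. The *width* of $z$ is the maximum of $z^\top(\theta-\theta')$ over $\theta,\theta'$ in the current set. The localizer accepts only observations whose feature has width greater than $\epsilon_0$.

**Lemma 4.2.** *Suppose that the event of Lemma 4.1 holds and $\|\tilde\vartheta\|\le\epsilon_0/80$. Then $\theta^\star\in\mathcal C_i$ for all $i$, and $\sum_s\nu(u_s)\le10^4n^2L^2/\epsilon_0^2$.*

**The level-$j$ estimator.** Let $\beta=\beta_j(n)$ and $\Lambda=4\beta^2/\epsilon_j^2$. Every observation comes with a preliminary estimate $\hat u_s$ of $u_s$, called its *pilot*. Let $\mu_s$ agree with $\mu$ on $[\hat u_s-2\epsilon_j,\hat u_s+2\epsilon_j]$ and continue along the tangent lines outside this interval. The estimate $\hat\theta$ solves
$$
S^{-2}\theta+\Lambda(P_E\theta-\vartheta)+\frac1a\sum_s\alpha_s\big(\mu_s(z_s^\top\theta)-y_s\big)z_s=0. \tag{4}
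$$
The left side is the gradient of a strongly convex function, so $\hat\theta$ exists and is unique. Put
$$
H=A+\sum_s\alpha_s\nu(\hat u_s)z_sz_s^\top.
$$

Write $D$ for $D_i$ at the current sample size. If $\ell\ge n$, we call every vector *typical*. If $\ell<n$, a vector $x$ is typical when $x=0$, or when
$$
D(\pm h_x)\le L+\ell\quad\text{for both signs, where } h_x=\sqrt{L+\ell}\;H^{-1}x/\|x\|_{H^{-1}}.
$$

**Lemma 4.3.** *Suppose that the event of Lemma 4.1 holds and that*

1. *$|\hat u_s-u_s|\le2\epsilon_j$ for all $s$;*
2. *$\|\alpha_sz_s\|_{H^{-1}}\le\epsilon_j/\beta$ for all $s$;*
3. *$\log(\det H/\det A)\le2nL$.*

*Then every typical $x$ satisfies*
$$
|x^\top(\hat\theta-\theta^\star)|\le\Big(\frac\beta2+2^{-j}\sqrt\Lambda\,\|\tilde\vartheta\|\Big)\|x\|_{H^{-1}}+\Lambda|x^\top H^{-1}\tilde\vartheta|. \tag{5}
$$
*If $E=\{0\}$, then also $\|\hat\theta-\theta^\star\|_H\le2^j\beta/2$.*

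The three lemmas are proved in Appendix A.2.

### 4.2 Algorithm Design

Conversations produce increasingly accurate estimates $\vartheta_0,\vartheta_1,\dots$ of $P_U\theta^\star$. Once $\vartheta_j$ is available, elimination at accuracy $\epsilon_j$ becomes a $k$-dimensional problem. All ties are broken by fixed rules, and convex programs are solved exactly.

**Key-term selection.** The following procedure runs whenever the schedule allows a query. It is skipped if $r=0$.

*Burn-in.* Run an uninformed localizer on $U$, asking queries of width greater than $\epsilon_0$ until none is left. Let $\vartheta_{-1}$ be a point of its final set. Solve the maximization in (2) with $\vartheta_{-1}$ in place of $\theta^\star$. Call the value $\hat\sigma$. By Carathéodory's theorem, we can choose a maximizer $\hat p$ with at most $r^2+1$ support points.

*Blocks.* For $j=0,\dots,J$, block $j$ asks each query $q$ exactly $\lceil N_j\hat p_q\rceil$ times, where
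$$
N_j=3200\,\beta_j(r)^2/(\hat\sigma\epsilon_j^2).
$$
Its answers go to an uninformed level-$j$ estimator on $U$, with unit weights and pilots $q^\top\vartheta_{j-1}$. The resulting estimate is $\vartheta_j$. Queries after block $J$ are ignored.

**Arm selection.** Level $0$ is a localizer on $\mathbb R^d$. For $1\le j\le J$, level $j$ is a level-$j$ estimator on $\mathbb R^d$. All levels start uninformed, with $n=d$.

> **Algorithm 1: HyConElim.** In each round $t$:
>
> 1. Continue the key-term procedure for $b(t)-b(t-1)$ queries. When a block $j$ ends, discard the data of level $j$ and restart it with $E=U$, $\vartheta=\vartheta_j$ and $n=k$. This level is now *informed*.
> 2. Set $\mathcal X^0=\mathcal X_t$. If some $x\in\mathcal X^0$ has width greater than $\epsilon_0$ at level $0$, play it, give the observation to level $0$, and end the round. Otherwise choose one $\theta$ in the current set of level $0$ and put $f_0(x)=x^\top\theta$.
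> 3. For $j=1,\dots,J$, with $\beta,H,\hat\theta$ those of level $j$:
>    - Set $\mathcal X^j=\{x\in\mathcal X^{j-1}:f_{j-1}(x)\ge\max_{\mathcal X^{j-1}}f_{j-1}-2\epsilon_{j-1}\}$.
>    - If some $x\in\mathcal X^j$ has $\beta\|x\|_{H^{-1}}>\epsilon_j$, play it. Give the observation to level $j$, with pilot $f_{j-1}(x)$ and weight $\alpha=\epsilon_j^2/(\beta^2\|x\|_{H^{-1}}^2)$, and end the round.
>    - Otherwise put $f_j(x)=x^\top\hat\theta$.
> 4. If the round has not ended, play an arm of $\mathcal X^J$ and discard the reward.

The algorithm uses at most $3J+4$ streams. Let $\mathcal E$ be the event that the conclusion of Lemma 4.1 holds for all of them, and that the following vectors are typical:

- for level $j\ge1$ in round $t$, every $x\in\mathcal X_t$;
- for a completed block $j$, every $q$ in the support of $\hat p$;
- for a completed block $j\ge1$, every $P_UH^{-1}x$, where $x\in\mathcal X_t$ and $H$ is the matrix of the informed level $j$ in round $t$.

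**Lemma 4.4.** *In both settings, $\mathbb P(\mathcal E)\ge1-\delta$.*

**Lemma 4.5.** *On $\mathcal E$, every completed block $j$ satisfies $\|\tilde\vartheta_j\|\le\epsilon_0/80$, where $\tilde\vartheta_j=\vartheta_j-P_U\theta^\star$. Also, $|g^\top\tilde\vartheta_j|\le\epsilon_j\|g\|/80$ for every $g\in U$ that is typical for the block. For an absolute constant $C_0$, block $j$ is complete before the arm of round $t$ is chosen whenever*
$$
b(t)\ge\max\Big\{n_0,\ \frac{C_0M^2L\,4^j\ell_r}{\sigma_\star}\Big\},\qquad n_0:=C_0M^2L^2\Big(\frac{r^2}{c_\star}+\frac r{\sigma_\star}\Big). \tag{6}
$$

Both lemmas are proved in Appendix A.3.

## 5 Regret Analysis

Let $v_t=\nu_{\rm c}(x_{t,\star}^\top\theta^\star)$ and $V_t=\sum_{s\le t}v_s$. Define
$$
I_t=M^2r^2+V_t+\sigma_\star r\,b(t),\qquad \Phi_T=\sum_{t=1}^Tv_t\sqrt{\frac{r\ell_r}{I_t}},\qquad t_0=|\{t\le T:b(t)<n_0\}|.
$$
Thus $I_t$ adds up the information available from the two channels. With maxima over $t\le T$ and $x\in\mathcal X_t$, let
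$$
\kappa_\circ=\max\frac1{\dot\mu_{\rm c}(x^\top\theta^\star)},\qquad R_{\mu,\star}=\max|\mu_{\rm c}(x^\top\theta^\star)|,
$$
$$
\Gamma(n)=a_{\rm c}L\sqrt{n\ell_nV_T}+a_{\rm c}ML^2(1+MR_{\mu,\star}\kappa_\circ)\,n^2.
$$

**Theorem 5.1.** *There is an absolute constant $C$ such that the following holds in both settings and for every schedule. With probability at least $1-\delta$, Algorithm 1 satisfies both*
$$
R(T)\le C\,\Gamma(d-r)+Ca_{\rm c}L\,\Phi_T+2R_{\mu,\star}t_0\qquad(\text{if } r\ge1) \tag{7}
$$
*and*
$$
R(T)\le C\,\Gamma(d). \tag{8}
$$

*Proof Sketch.* The first difficulty is that the noise of the conversations has $r$ dimensions, and it must not enter the radius used to explore the other $k$. An informed level therefore gives $\vartheta_j$ only the weight $\Lambda=4\beta^2/\epsilon_j^2$, which can be far below its statistical precision. This weight is large enough to absorb the contribution of $U$ to the log-determinant. It is also small enough that the error of $\vartheta_j$ costs only a fraction of $\beta$.

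The second difficulty is that nonlinearity creates a bias that grows with the dimension. Linearizing the link outside the pilot interval reduces this bias by the factor $2^{-j}$. It appears as the term $4^{-j}n$ in $\beta_j(n)^2$, and its total cost is of lower order. These observations give two lemmas.

**Lemma 5.2.** *On $\mathcal E$, whenever $f_j$ is defined in a round, $|f_j(x)-x^\top\theta^\star|\le\epsilon_j$ for all $x\in\mathcal X^j$. Consequently, for $j\ge1$, playing an arm of $\mathcal X^j$ in round $t$ costs at most $8e\,a_{\rm c}\epsilon_jv_t$.*

**Lemma 5.3.** *On $\mathcal E$, the rounds given to level $j\ge1$ while it is uninformed ($n=d$), or while it is informed ($n=k$), satisfy*
$$
\sum_tv_t\lesssim L^2\big(n\ell_n/\epsilon_j^2+M^2n^2\big).
$$

Summing over the informed levels gives $\Gamma(k)$. An uninformed level stops exploring once either channel has supplied enough information, and this gives $\Phi_T$. The complete proof is in Appendix B. ∎

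**Regret order.** In the notation of [1], $\kappa_\star=T/(a_{\rm c}V_T)$ and $\bar v=\max_{t,\,x\in\mathcal X_t}\dot\mu_{\rm c}(x^\top\theta^\star)$. The constant $\kappa\ge\kappa_\circ$ is the largest inverse curvature over all candidate arms and all admissible parameters. For $b(t)=\lfloor\rho t\rfloor$, put $\eta=\sigma\rho r/4$ and $\eta_\star=\sigma_\star\rho r/4\ge\eta$. Appendix D.1 shows that
$$
\Phi_T\le2\sqrt{\frac{r\ell_rV_T}{1+a_{\rm c}\eta_\star/\bar v}} \tag{9}
$$
and
$$
R(T)=\tilde O\Bigg(\underbrace{\sqrt{\frac{k\ell_kT}{\kappa_\star}}+\kappa k^2}_{U^\perp}+\underbrace{\sqrt{\frac{r\ell_rT}{\kappa_\star(1+\eta/\bar v)}}+\frac{r^2}{\kappa^{-1}+\eta}}_{U}\Bigg). \tag{10}
$$
Here $\tilde O$ hides powers of $L$ and constants depending on $M$, $a_{\rm c}$ and $R_{\mu,\star}$.

**Regret comparisons.** The rate in [1] is (10) with $dk$ in place of both $k\ell_k$ and $k^2$, and with $dr$ in place of both $r\ell_r$ and $r^2$. Every term of (10) is therefore at most its counterpart. There are four gains.

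- *Partial coverage.* In the common-intercept example of [1, Appendix C.2], $k=1$ and $\eta=\Theta(1)$ for constant $\rho$. When $\bar v\le d^{-2}$, their bound is $\sqrt{dT/\kappa_\star}+\kappa d$. Ours is $\sqrt{T/\kappa_\star}+\kappa$, also for adaptive candidate sets.
- *Finitely many arms.* For oblivious candidate sets and $\log K\le d$, the leading term improves by a factor of order at least $\sqrt{d/\log K}$ for every $r$, including $r=d$.
- *Query information.* The leading term of (7) uses $\sigma_\star$, which can exceed $\sigma$ by a factor exponential in $S$ (Appendix D.2).
- *Parameter norm.* The leading term in [1] contains a factor $\sqrt{1+2SR_s}$. Ours depends explicitly on $S$ only through $L$.

For $b\equiv0$ and oblivious candidate sets, (8) gives $\tilde O(\sqrt{dT\log K/\kappa_\star}+\kappa d^2)$. For logistic rewards, this improves both terms of the bound $\tilde O(\kappa\sqrt{dT}+\kappa^{2.5}d^{2.5})$ of [5].

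## 6 Lower Bound

**Theorem 6.1.** *Fix the two GLMs, $S\ge1$, $d\ge2$, $0\le r\le d$, $K\ge2$ and a schedule $b$. Fix numbers $u_1,\dots,u_T\in[-S/4,S/4]$ and*
$$
0<\sigma_0\le\nu_{\rm d}(0)/\max\{r,64M^2S^2\}.
$$
*For every algorithm there is an oblivious instance with at most $K$ arms per round, $\dim U=r$, $\sigma_0\le\sigma_\star\le8\sigma_0$ and $x_{t,\star}^\top\theta^\star=u_t$ for all $t$, on which*
$$
\mathbb E R(T)\ge\frac{a_{\rm c}}{64}\max\Bigg\{V_T\sqrt{\frac{k\ell_k}{M^2k^2+V_T}},\ \ \max_{t\le T}V_t\sqrt{\frac{r\ell_r}{I_t}}\Bigg\}. \tag{11}
$$
*In particular, if $V_T\ge M^2k^2$, then*
$$
\mathbb E R(T)\gtrsim a_{\rm c}\big(\sqrt{k\ell_kV_T}+\Phi_T/L\big).
$$
*For $r=0$, the condition on $\sigma_\star$ and the second terms are omitted.*

The proof is in Appendix C. The leading term $a_{\rm c}L(\sqrt{k\ell_kV_T}+\Phi_T)$ of Theorem 5.1 is thus optimal within a factor $O(L^2)$. Taking $K\ge e^d$ gives the same conclusion for adaptive candidate sets of unrestricted size.

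## 7 Extension to Adaptive Candidate Sets from a Small Pool

When $r=d$, an informed level never uses rewards. Its accuracy then does not depend on how the candidate sets are chosen.

**Proposition 7.1.** *Let $r=d$, $|\mathcal A|\ge2$ and $\ell'=\min\{d,\log(2|\mathcal A|)\}$, and let the candidate sets be adaptive. Run the blocks with $\ell=\log(2|\mathcal A|)$ and the arm levels with $\ell=\infty$. Then Theorem 5.1 holds with $\ell_d=d$ and with $I_t$ replaced by*
$$
M^2d^2+V_t+(d/\ell')\,\sigma_\star d\,b(t).
$$

For a linear schedule, the leading term becomes
$$
\tilde O\Bigg(\sqrt{\frac{d\ell'\,T}{\kappa_\star(\ell'/d+\eta_\star/\bar v)}}\Bigg).
$$
When $\eta\ge\bar v$, this improves on [1] by a factor of order at least $\sqrt{d/\ell'}$, with no obliviousness assumption. The proof is in Appendix D.3.

## 8 Concluding Remarks

We have identified the leading term of the minimax regret for conversational generalized linear bandits with hybrid feedback. The covered and uncovered subspaces each contribute according to their own dimension. Within the covered subspace, the information from the two channels adds.

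Several questions remain. We do not claim that the terms $\kappa k^2$ and $t_0$ are optimal. The exact rate for small, adaptively chosen candidate sets is also open in general, and [12] shows that it can differ from the oblivious rate. Finally, our algorithm needs $T$ and $b(T)$ in advance, its constants are not optimized, and we have not evaluated it empirically.

## References

1. Y. Zou, Q. Zeng, J. Zuo. Conversational generalized linear bandits with hybrid feedback. arXiv:2610.35262, 2026.
2. X. Zhang, H. Xie, H. Li, J. C. S. Lui. Conversational contextual bandit: Algorithm and application. WWW, 2020.
3. S. Yang, H. Yuan, X. Zhang, M. Wang, H. Zhang, H. Wang. Conversational dueling bandits in generalized linear models. KDD, 2024.
4. J. Lee, S.-Y. Yun, K.-S. Jun. A unified confidence sequence for generalized linear models, with applications to bandits. NeurIPS, 2024.
5. S. Bae, D. Lee. Logistic bandits with $\tilde O(\sqrt{dT})$ regret without context diversity assumptions. arXiv:2604.22161, 2026.
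6. Z. Li, M. Liu, J. C. S. Lui. FedConPE: Efficient federated conversational bandits with heterogeneous clients. arXiv:2405.02881, 2024.
7. M. Liu, Z. Li, X. Dai, J. C. S. Lui. Leveraging the power of conversations: Optimal key term selection in conversational contextual bandits. KDD, 2025.
8. M. Abeille, L. Faury, C. Calauzènes. Instance-wise minimax-optimal algorithms for logistic bandits. AISTATS, 2021.
9. L. Li, Y. Lu, D. Zhou. Provably optimal algorithms for generalized linear contextual bandits. ICML, 2017.
10. K.-S. Jun, L. Jain, B. Mason, H. Nassif. Improved confidence bounds for the linear logistic model and applications to bandits. ICML, 2021.
11. B. Mason, K.-S. Jun, L. Jain. An experimental design approach for regret minimization in logistic bandits. AAAI, 2022.
12. T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
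13. Q. Zeng, X. Wang, J. Shen, X. Liu, F. Kong, J. Zuo. Best arm identification in generalized linear bandits via hybrid feedback. arXiv:2605.05745, 2026.
14. S. Vijayan, A. Suggala, K. Shanmugam, S. Pal. Regret minimization in linear bandits with offline data via extended D-optimal exploration. TMLR, 2026.
15. P. Auer. Using confidence bounds for exploitation-exploration trade-offs. JMLR, 2002.
16. W. Chu, L. Li, L. Reyzin, R. Schapire. Contextual bandits with linear payoff functions. AISTATS, 2011.
17. K.-S. Jun, R. Willett, S. Wright, R. Nowak. Bilinear bandits with low-rank structure. ICML, 2019.
18. H. Zhao, J. He, D. Zhou, T. Zhang, Q. Gu. Variance-dependent regret bounds for linear bandits and reinforcement learning: Adaptivity and computational efficiency. COLT, 2023.
19. A. Sawarni, N. Das, S. Barman, G. Sinha. Generalized linear bandits with limited adaptivity. NeurIPS, 2024.
20. Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
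21. J. Kirschner, A. Krause, M. Meziu, M. Mutný. Confidence estimation via sequential likelihood mixing. Preprint, 2025.
22. D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.
23. Y. Li, Y. Wang, Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. COLT, 2019.
24. J. He, Q. Gu. Variance-dependent regret lower bounds for contextual bandits. arXiv:2503.12020, 2025.

## A Auxiliary Results

### A.1 Two Elementary Bounds

**Lemma A.1.** *Let $A=S^{-2}I+\Lambda P_E$, where $E$ has codimension $n$. Let $\|z_s\|\le\varrho\le2$, $w_s\ge0$ and $\sum_sw_s\le W\le M^2N$. Then*
$$
\log\frac{\det(A+\sum_sw_sz_sz_s^\top)}{\det A}\le nL+\frac{\varrho^2W}\Lambda.
$$
*The last term can be omitted if $E=\{0\}$.*

*Proof.* Apply Hadamard's inequality in an orthonormal basis adapted to $E$. Each of the $n$ basis vectors in $E^\perp$ contributes at most $\log(1+4S^2W)\le L$. A basis vector $g\in E$ contributes at most $\sum_sw_s(g^\top z_s)^2/\Lambda$, and these contributions sum to at most $\varrho^2W/\Lambda$. ∎

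**Lemma A.2.** *Let $\bar u=(u+u')/2$ and $B(u,u')=[m(u)+m(u')-2m(\bar u)]/(2a)$. Then*
$$
\nu(u)\min\{(u-u')^2,M^{-2}\}\le22B(u,u'),\qquad \nu(\bar u)\le e\,\nu(u)+eM^2B(u,u').
$$

*Proof.* With $p=|u-u'|/2$, Taylor's formula gives
$$
B(u,u')=\frac12\int_{-p}^p(p-|w|)\,\nu(\bar u+w)\,dw.
$$
If $|u-u'|\le1/M$, then (1) gives $B\ge\nu(u)(u-u')^2/(8e)$. Moreover, $\partial B/\partial u'=(\mu(u')-\mu(\bar u))/(2a)$, so $B$ increases as $u'$ moves away from $u$. Since $8e<22$, the first inequality follows.

The second inequality follows from (1) if $p\le1/M$. Otherwise,
$$
B\ge\nu(\bar u)\int_0^{1/M}(M^{-1}-w)e^{-Mw}\,dw=\frac{\nu(\bar u)}{eM^2}.\qquad∎
$$

### A.2 Statistical Guarantees

**Proof of Lemma 4.1.** Mix the martingales $e^{D_i(\cdot)}$ over $\pi=\mathcal N(0,A^{-1})$. By Ville's inequality, with probability at least $1-e^{-L}$ we have $\int e^{D_i}d\pi\le e^L$ for all $i$.

On this event, apply the Donsker–Varadhan inequality $\mathbb E_{\pi'}D_i\le\mathrm{KL}(\pi'\|\pi)+\log\int e^{D_i}d\pi$ with $\pi'=\mathcal N(h/2,Q^{-1})$. Since $Q\succeq A$,
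$$
\mathbb E_{\pi'}D_i\le\frac18\|h\|_A^2+\frac12\log\frac{\det Q}{\det A}+L. \tag{12}
$$

Put $p_s=\alpha_sz_s^\top h/2$, $\tau_s=\|\alpha_sz_s\|_{Q^{-1}}$ and $B_s=B(u_s,u_s+2p_s)$. Then $D_i(h/2)=D_i(h)/2+\sum_{s\le i}B_s$. For $g\sim\mathcal N(0,\tau_s^2)$, Taylor's formula and (1) give
$$
\begin{aligned}
\mathbb E\,\psi_s(p_s+g)-\psi_s(p_s)&\le\tfrac12\nu(u_s+p_s)\,\mathbb E[g^2e^{M|g|}]\\
&\le\nu(u_s+p_s)\,\tau_s^2(1+M^2\tau_s^2)e^{M^2\tau_s^2/2}\\
&\le2\tau_s^2\,\nu(u_s+p_s)\ \le\ 2e\,\tau_s^2\nu(u_s)+B_s.
\end{aligned}
$$
The last line uses $M\tau_s\le1/3$, Lemma A.2 and $2e/9<1$. The terms $B_s$ cancel, which leaves
$$
\mathbb E_{\pi'}D_i\ge\tfrac12D_i(h)-2e\sum_{s\le i}\nu(u_s)\tau_s^2.
$$
Combining this with (12) and $4e<11$ proves (3). ∎

**Proof of Lemma 4.2.** By assumption, $\theta^\star\in\mathcal C_0$. If $n=0$, every width is at most $\epsilon_0/20$, so nothing is accepted. Let $n\ge1$, and suppose inductively that $\theta^\star\in\mathcal C_{i-1}$. We first bound $W_i=\sum_{s\le i}\nu(u_s)$ and then show that $\theta^\star\in\mathcal C_i$.

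Let $\omega_s>\epsilon_0$ be the width of $z_s$ in $\mathcal C_{s-1}$, and put
$$
G_p=A+\sum_{s\le p}(\epsilon_0/\omega_s)^2\,\nu(u_s)z_sz_s^\top.
$$
Take $p<i$, $\theta\in\mathcal C_p$ and $h=\theta-\theta^\star$. Both points lie in $\mathcal C_0$, so
$$
\|h\|_A^2\le4+\Lambda(\epsilon_0/40)^2=4+\gamma. \tag{13}
$$
For $p\ge1$, their midpoint lies in $\mathcal C_{p-1}$. Therefore
$$
\sum_{s\le p}B(u_s,u_s+z_s^\top h)=\frac{\mathcal L_p(\theta)+\mathcal L_p(\theta^\star)}2-\mathcal L_p\Big(\frac{\theta+\theta^\star}2\Big)\le\gamma.
$$
The sets are nested, so $|z_s^\top h|\le\omega_s$ for $s\le p$. Hence $(\epsilon_0/\omega_s)^2(z_s^\top h)^2\le\min\{(z_s^\top h)^2,M^{-2}\}$. Lemma A.2 and (13) now give $\|h\|_{G_p}^2\le23\gamma+4\le25\gamma$.

It follows that $\omega_{p+1}^2\le100\gamma\|z_{p+1}\|_{G_p^{-1}}^2$, and so
$$
\frac{\det G_{p+1}}{\det G_p}\ge1+\frac{\epsilon_0^2\,\nu(u_{p+1})}{100\gamma}.
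$$
Use $\log(1+w)\ge w/2$ on $[0,1]$, sum over $p<i$, and apply Lemma A.1. This gives $8W_i/\Lambda\le nL+4W_i/\Lambda$, that is,
$$
W_i\le\Lambda nL/4=10^4n^2L^2/\epsilon_0^2.
$$

Next take $Q=A+44M^2NP_{E^\perp}$. Then $\log(\det Q/\det A)\le nL$ and
$$
\|z_s\|_{Q^{-1}}^2\le\max\Big\{\frac4\Lambda,\frac1{11M^2N}\Big\}\le\frac1{9M^2}.
$$
The last term of (3) is at most $44W_i/\Lambda+1\le11nL+1$. For every $\theta\in\mathcal C_{i-1}$, (3) and (13) yield
$$
\mathcal L_i(\theta^\star)-\mathcal L_i(\theta)=D_i(\theta-\theta^\star)\le\gamma/4+16nL\le\gamma.
$$
Thus $\theta^\star\in\mathcal C_i$. ∎

**Proof of Lemma 4.3.** Put $Z=\sum_s\alpha_s\xi_sz_s$ and $\zeta=Z-S^{-2}\theta^\star+\Lambda\tilde\vartheta$.

*Linearization.* By condition 1, $\mu_s(u_s)=\mu(u_s)$, so the left side of (4) equals $-\zeta$ at $\theta^\star$. Hence $G(\hat\theta-\theta^\star)=\zeta$, where $G=A+\sum_s\alpha_s\bar\nu_sz_sz_s^\top$ and $\bar\nu_s$ is a secant slope of $\mu_s/a$.

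Every such slope is within a factor $e^{2M\epsilon_j}$ of $\nu(\hat u_s)$. Since $e^{2M\epsilon_j}-1\le2^{-j}$, we obtain $\|H^{1/2}G^{-1}H^{1/2}-I\|\le2^{-j}$. Therefore
$$
\|\hat\theta-\theta^\star-H^{-1}\zeta\|_H\le2^{-j}\|\zeta\|_{H^{-1}}. \tag{14}
$$

*The noise.* If $\|h\|_H\le2^j\beta/2$, condition 2 gives $|\alpha_sz_s^\top h|\le\epsilon_0/2$. By condition 1 and (1), $\psi_s(w)\le\nu(\hat u_s)w^2$ for $|w|\le\epsilon_0/2$. Since $\alpha_s\le1$, for such $h$ we have
$$
h^\top Z\le D(h)+\|h\|_H^2-\|h\|_A^2. \tag{15}
$$
By conditions 1 and 3 and the inequality $1-1/w\le\log w$,
$$
\sum_s\nu(u_s)\|\alpha_sz_s\|_{H^{-1}}^2\le2\operatorname{tr}(I-H^{-1}A)\le2\log\frac{\det H}{\det A}\le4nL.
$$
Condition 2 allows $Q=H$ in (3). This gives $D(h)\le\|h\|_A^2/4+\chi^2$ for all $h$, where $\chi=7\sqrt{(n+1)L}\le2^j\beta/2$. If $Z\ne0$, take $h=\chi H^{-1}Z/\|Z\|_{H^{-1}}$ in (15). We obtain
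$$
\|Z\|_{H^{-1}}\le14\sqrt{(n+1)L}\le\tfrac{14}{60}\,2^j\beta. \tag{16}
$$

We claim that every typical $x$ satisfies
$$
|x^\top H^{-1}Z|\le\tfrac{14}{60}\,\beta\|x\|_{H^{-1}}. \tag{17}
$$
If $\ell\ge n$, then $\beta\ge60\sqrt{(n+1)L}$, and the claim follows from the first inequality in (16). If $\ell<n$, then $\sqrt{L+\ell}\le\beta/60$. In this case (15), applied to $\pm h_x$, gives $|x^\top H^{-1}Z|\le2\sqrt{L+\ell}\,\|x\|_{H^{-1}}$.

*Conclusion.* Since $H\succeq A$, we have $\|S^{-2}\theta^\star\|_{H^{-1}}\le1\le\beta/60$ and $\|\Lambda\tilde\vartheta\|_{H^{-1}}\le\sqrt\Lambda\|\tilde\vartheta\|$. By (14),
$$
|x^\top(\hat\theta-\theta^\star)|\le|x^\top H^{-1}\zeta|+2^{-j}\|x\|_{H^{-1}}\|\zeta\|_{H^{-1}}.
$$
Substituting (16) and (17) gives (5), because $(14+14+2)/60=1/2$. If $E=\{0\}$, then (14) and (16) give $\|\hat\theta-\theta^\star\|_H\le2(\|Z\|_{H^{-1}}+1)\le2^j\beta/2$. ∎

### A.3 Guarantees for the Selection Rules

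**Proof of Lemma 4.4.** The events of Lemma 4.1 fail with total probability at most $(3J+4)e^{-L}$. In the adaptive setting every vector is typical, so there is nothing else to check.

In the oblivious setting, generate all responses in advance from independent tables. Each level has a table with one reward for every pair $(t,x)$ with $x\in\mathcal X_t$. The burn-in and each block have a table with a sequence of answers for every query. An observation is read from the table of the procedure that receives it. This does not change the law of the interaction.

Let $\mathcal G_j$ be generated by the burn-in table and the tables of all levels and blocks with index below $j$. The completion times of all blocks depend only on the burn-in. No level or block influences one of lower index, because the candidate sets are fixed. Moreover, a level $j\ge1$ selects its observations using only $\mathcal X^j$ and $H$, and it updates $H$ using only features, weights and pilots.

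By induction over rounds, the selected rounds, features, weights and pilots of level $j\ge1$ are therefore $\mathcal G_j$-measurable. So are the queries and pilots of block $j$, and all vectors tested for level or block $j$ in the definition of $\mathcal E$. The tables with index $j$ are independent of $\mathcal G_j$.

For any such nonzero vector $x$, it follows that $\mathbb E[e^{D(\pm h_x)}\mid\mathcal G_j]=1$. By Markov's inequality, $x$ fails to be typical with probability at most $2e^{-L-\ell}=e^{-L}/K$. Each of the $J$ levels and $J+1$ blocks has at most $TK+d^2+1$ tested vectors. Since $J\le dN$, the total failure probability is at most
$$
\big[3J+4+(2J+1)(T+d^2+1)\big]e^{-L}\le16d^3N^2e^{-L}\le\delta.\qquad∎
$$

**Proof of Lemma 4.5.** By Lemma 4.2, the burn-in uses $O(M^2L^2r^2/c_\star)$ queries. When it ends, $|q^\top(\vartheta_{-1}-\theta^\star)|\le\epsilon_0$ for all $q\in\mathcal Q$. Hence $\hat\sigma\ge\sigma_\star/2$.

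We show by induction that the pilots of block $j$ have error at most $\epsilon_j$. This holds for $j=0$. If it holds for $j$, the pilots lie within $2\epsilon_0$ of $q^\top\vartheta_{-1}$. With $\beta=\beta_j(r)$, the matrix of the completed block then satisfies, on $U$,
$$
H\succeq\tfrac12N_j\hat\sigma I=(40\beta/\epsilon_j)^2I.
$$
This gives condition 2 of Lemma 4.3, and Lemma A.1 gives condition 3. Lemma 4.3 yields
$$
\|\tilde\vartheta_j\|\le2^j\epsilon_j/80=\epsilon_0/80,\qquad |g^\top\tilde\vartheta_j|\le\epsilon_j\|g\|/80\quad\text{for typical }g.
$$
The support of $\hat p$ is typical. So the pilots of block $j+1$ have error at most $\epsilon_j/40\le\epsilon_{j+1}$, which completes the induction.

Since $J+1\le L$ and $\ell_r\ge1$, blocks $0,\dots,j$ use at most
$$
\sum_{i\le j}(N_i+r^2+1)\lesssim\frac{M^2L}{\sigma_\star}\big(4^j\ell_r+Lr\big)+Lr^2
$$
queries. Adding the burn-in and using $c_\star\le M^2$ proves (6). ∎

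## B The Regret Analysis

We first record deterministic facts about a level $j\ge1$, whether informed or not. Let $H_s$ be its matrix just before it accepts observation $s$, and let $H\succeq H_s$ be its current matrix. The acceptance rule gives $\alpha_s<1$ and
$$
\|\alpha_sz_s\|_{H^{-1}}\le\frac{\epsilon_j^2}{\beta^2\|z_s\|_{H_s^{-1}}}\le\frac{\epsilon_j}\beta.
$$
Accepting the observation multiplies the determinant by exactly $1+\nu_{\rm c}(\hat u_s)\epsilon_j^2/\beta^2\le2$. With $\hat W=\sum_s\nu_{\rm c}(\hat u_s)$, Lemma A.1 gives
$$
\frac{2\hat W}\Lambda\le\log\frac{\det H}{\det A}\le nL+\frac{\hat W}\Lambda.
$$
Therefore
$$
\hat W\le\Lambda nL,\qquad\log\frac{\det H}{\det A}\le2nL. \tag{18}
$$
In particular, conditions 2 and 3 of Lemma 4.3 always hold.

**Proof of Lemma 5.2.** We use induction on $j$, for all rounds at once. The case $j=0$ follows from Lemmas 4.2 and 4.5. For $j\ge1$, the pilots have error at most $\epsilon_{j-1}=2\epsilon_j$, so (5) applies to every $x\in\mathcal X^j$.

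If the level is uninformed, then $\tilde\vartheta=0$. If it is informed, let $g=P_UH^{-1}x$. This vector is typical for block $j$, and $H\succeq\Lambda P_U$ gives $\sqrt\Lambda\|g\|\le\|x\|_{H^{-1}}$. By Lemma 4.5 and $\sqrt\Lambda=2\beta/\epsilon_j$,
$$
\Lambda|x^\top H^{-1}\tilde\vartheta_j|=\Lambda|g^\top\tilde\vartheta_j|\le\frac\beta{40}\|x\|_{H^{-1}},\qquad2^{-j}\sqrt\Lambda\|\tilde\vartheta_j\|\le\frac\beta{40}.
$$
In both cases the error is at most $\beta\|x\|_{H^{-1}}$. This is at most $\epsilon_j$ whenever $f_j$ is defined.

It follows that $x_{t,\star}$ is never eliminated, and that every $x\in\mathcal X^j$ with $j\ge1$ has
$$
(x_{t,\star}-x)^\top\theta^\star\le4\epsilon_{j-1}=8\epsilon_j\le1/M. \tag{19}
$$
By (1), the regret of $x$ is at most $8e\,a_{\rm c}\epsilon_jv_t$. ∎

**Proof of Lemma 5.3.** By (19), the pilot of an accepted round lies within $5\epsilon_0$ of $x_{t,\star}^\top\theta^\star$. So $v_t$ is at most four times the value of $\nu_{\rm c}$ at the pilot. By (18),
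$$
\sum_tv_t\le4\hat W\le16nL\,\beta_j(n)^2/\epsilon_j^2.
$$
The claim follows from $n(1+\ell_n)\le2n\ell_n$ and $4^{-j}/\epsilon_j^2=16M^2$. ∎

**Proof of Theorem 5.1.** Work on $\mathcal E$.

*Step 1: the cost of one family of levels.* Consider either all uninformed levels ($n=d$) or all informed levels ($n=k$). By Lemmas 4.2 and 4.5, level $0$ accepts $O(a_{\rm c}\kappa_\circ M^2L^2n^2)$ rounds. Each costs at most $2R_{\mu,\star}$.

By Lemmas 5.2 and 5.3, the other levels cost at most a constant times
$$
a_{\rm c}\sum_{j\ge1}\epsilon_j\min\Big\{V_T,\ L^2\Big(\frac{n\ell_n}{\epsilon_j^2}+M^2n^2\Big)\Big\}\lesssim a_{\rm c}\big(L\sqrt{n\ell_nV_T}+ML^2n^2\big). \tag{20}
$$
Here we used $\sum_j\min\{\epsilon_jV,Y/\epsilon_j\}\le4\sqrt{VY}$, which follows by splitting the sum at $\epsilon_j=\sqrt{Y/V}$. The family thus costs $O(\Gamma(n))$.

*Step 2: rounds that pass every level.* These cost $O(a_{\rm c}\epsilon_JV_T)$. Since $\epsilon_J\le1/(4MdN)$ and $V_T\le M^2T$, we have $\epsilon_JV_T\le\sqrt{V_T}$. Together with Step 1, this proves (8).

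For $r\ge1$ we also have $I_T\le M^2(r^2+4N)$. Hence $\epsilon_JV_T\le V_T\sqrt{r/I_T}\le\Phi_T$.

*Step 3: uninformed levels after round $t_0$.* The first $t_0$ rounds cost at most $2R_{\mu,\star}t_0$. By (6), level $0$ is informed in all later rounds. To prove (7), it remains to bound the cost of the uninformed levels $j\ge1$ after round $t_0$.

Let $t_j$ be the last round in which level $j$ is uninformed when the arm is chosen. We consider only those $j$ with $t_j>t_0$. By (6),
$$
C_0M^2L^2r/\sigma_\star\le b(t_j)<C_0M^2L\,4^j\ell_r/\sigma_\star.
$$
It follows that
$$
M^2r^2\lesssim r\ell_r/\epsilon_j^2,\qquad\sigma_\star r\,b(t_j)\lesssim Lr\ell_r/\epsilon_j^2. \tag{21}
$$

Note that $d\ell_d\le4(k\ell_k+r\ell_r)$ and $d^2\le2k^2+2r^2$. Put $Y=C_1L^2r\ell_r$ for a large absolute constant $C_1$. By Lemma 5.3 and (21), the sum of $v_t$ over the rounds of the uninformed level $j$ is at most
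$$
\min\Big\{V_T,\ C_1L^2\Big(\frac{k\ell_k}{\epsilon_j^2}+M^2k^2\Big)\Big\}+\min\Big\{V_{t_j},\ \frac Y{\epsilon_j^2}\Big\}.
$$
By (20), the first minimum contributes $O(\Gamma(k))$ to the regret.

For the second, (21) also gives $I_t-V_t\le Y/\epsilon_j^2$ for all $t\le t_j$. Write
$$
\min\{V_{t_j},Y/\epsilon_j^2\}=\sum_{t\le t_j}\int_{V_{t-1}}^{V_t}\mathbf 1\{w\le Y/\epsilon_j^2\}\,dw.
$$
Whenever the indicator is one, $\epsilon_j^2\le2Y/(w+I_t-V_t)$. Summing the geometric series in $j$ gives
$$
\sum_j\epsilon_j\min\Big\{V_{t_j},\frac Y{\epsilon_j^2}\Big\}\le\sum_{t=1}^T\int_{V_{t-1}}^{V_t}\frac{2\sqrt{2Y}\,dw}{\sqrt{w+I_t-V_t}}\le4\sqrt{2Y}\sum_{t=1}^T\frac{v_t}{\sqrt{I_t}}\lesssim L\Phi_T.
$$
The second inequality uses $\sqrt{I_t}-\sqrt{I_t-v_t}\le v_t/\sqrt{I_t}$. Multiplying by $8e\,a_{\rm c}$ and adding the previous contributions proves (7). ∎

## C The Lower Bound

**Proof of Theorem 6.1.** Let $U$ be spanned by $r$ coordinate vectors. It suffices to treat each term of (11) separately, so we consider two cases.

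- **Case $U^\perp$.** Put $n=k$, $\tau=T$ and $\mathcal I=M^2k^2+V_T$.
- **Case $U$.** Put $n=r$, take any $\tau\le T$, and put $\mathcal I=M^2r^2+V_\tau+\sigma_0r\,b(\tau)$.

We may assume $n\ge1$. We prove the lower bound $a_{\rm c}V_\tau\sqrt{n\ell_n/\mathcal I}/64$. In case $U$ this suffices, because $\sigma_\star\ge\sigma_0$ gives $\mathcal I\le I_\tau$.

*Parameters.* Let $n'=\min\{n,d-1\}$, $p=\min\{n',\lfloor\log_2K\rfloor\}$ and $g=\lfloor n'/p\rfloor$. Then $p\ge\ell_n/2$ and $gp\ge n/4$. Choose $gp$ coordinates in the subspace named by the case, and divide them into $g$ groups of size $p$. Let $e_0$ be one of the remaining coordinate vectors of $\mathbb R^d$. Put
$$
\Delta=\tfrac18\sqrt{n/\mathcal I},\qquad\epsilon=\Delta\sqrt{p/2},\qquad\theta_\omega=\frac S{\sqrt2}e_0+\Delta\sum_i\omega_ie_i\quad(\omega\in\{\pm1\}^{gp}).
$$
Since $\mathcal I\ge M^2n^2$, we have $\epsilon\le\Delta\sqrt n\le1/(8M)$. In particular, $\|\theta_\omega\|\le S$.

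*Arms.* Let $v_t=\nu_{\rm c}(u_t)$. Assign round $t$ to a group $G_t$ whose earlier rounds have the least total $\sum v_s$. This total is at most $V_{t-1}/g$. In round $t$, offer the $2^p\le K$ arms
$$
x_{t,\varsigma}=\frac{\sqrt2(u_t-\epsilon)}Se_0+\frac1{\sqrt{2p}}\sum_{i\in G_t}\varsigma_ie_i,\qquad\varsigma\in\{\pm1\}^{G_t}.
$$
They have norm at most one, they do not depend on $\omega$, and
$$
x_{t,\varsigma}^\top\theta_\omega=u_t-\frac{2\epsilon}p\,|\{i\in G_t:\varsigma_i\ne\omega_i\}|.
$$
The optimal value is thus $u_t$. On $[u_t-2\epsilon,u_t]$, the function $\nu_{\rm c}$ lies between $v_t/2$ and $2v_t$.

*Key-terms.* Let $h=\sqrt{\sigma_0/\nu_{\rm d}(0)}$, so that $h\sqrt r\le1$ and $hS\le1/(8M)$. The key-term features are the vectors of $U$ whose $r$ coordinates all equal $\pm h$. Each key-term is attached to a single additional arm with the same feature, which is never offered.

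Every query satisfies $|q^\top\theta_\omega|\le2hS+2\Delta\sqrt n\le1/(2M)$. On this range, $\nu_{\rm d}$ is within a factor two of $\nu_{\rm d}(0)$. The uniform distribution on differences of opposite key-terms gives $\sigma_\star\ge2\sigma_0$. Every diagonal entry of the matrix in (2) is at most $8\sigma_0$, so $\sigma_\star\le8\sigma_0$.

*Information.* The Kullback–Leibler divergence between responses with natural parameters $u$ and $u'$ is $[m(u')-m(u)-(u'-u)\mu(u)]/a$. This is at most $(u-u')^2/2$ times the largest value of $\nu$ between $u$ and $u'$.

Fix $t\le\tau$ and $i\in G_t$, and flip $\omega_i$. An earlier reward is affected only if its round $s$ has $G_s=G_t$, and it then contributes at most $2\Delta^2v_s/p$. A comparison is unaffected in case $U^\perp$. In case $U$ its natural parameter changes by at most $4h\Delta$, so it contributes at most $16\sigma_0\Delta^2$.

By the chain rule, the divergence between the two laws of the history up to the choice of $x_t$ is at most
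$$
\frac{2\Delta^2V_\tau}{gp}+16\sigma_0\Delta^2b(\tau)\,\mathbf 1\{\text{case }U\}\le\frac{16\Delta^2\mathcal I}n=\frac14.
$$
By Pinsker's inequality, their total variation distance is below $1/2$.

*Regret.* For uniformly random $\omega$, the played sign $\varsigma_i$ therefore differs from $\omega_i$ with probability at least $1/4$. Each wrong sign costs at least $(a_{\rm c}v_t/2)(2\epsilon/p)$. The expected regret, averaged over $\omega$, is thus at least
$$
\frac{a_{\rm c}\epsilon V_\tau}4\ge\frac{a_{\rm c}}{64}V_\tau\sqrt{\frac{n\ell_n}{\mathcal I}}.
$$
Some $\omega$ attains this average. Choosing the case and the round $\tau$ that maximize the right side proves (11).

*The final assertion.* For $r\ge1$, the sequence $I_t$ is increasing and $I_T/I_1\le1+4N$. Divide the rounds into at most $1+\log_2(1+4N)\le L$ intervals on which $I_t$ varies by a factor of at most two. An interval ending at round $t$ contributes at most $\sqrt2\,V_t\sqrt{r\ell_r/I_t}$ to $\Phi_T$. Hence
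$$
\Phi_T\le\sqrt2\,L\max_tV_t\sqrt{r\ell_r/I_t}.
$$
If $V_T\ge M^2k^2$, the first term in the maximum in (11) is at least $\sqrt{k\ell_kV_T/2}$. ∎

## D Additional Discussions

### D.1 Linear Query Schedules

Let $b(t)=\lfloor\rho t\rfloor$ and $r\ge1$. Since $M^2r^2\ge\sigma_\star r/4$ and $b(t)+1\ge\rho t$, we have $I_t\ge V_t+\eta_\star t$. Also $V_t\le t\bar v/a_{\rm c}$, so $I_t\ge V_t(1+a_{\rm c}\eta_\star/\bar v)$. The inequality $\sum_tv_t/\sqrt{V_t}\le2\sqrt{V_T}$ now gives (9).

From $\sigma\le\min\{\sigma_\star,4c_\star/r\}$ we get $n_0\lesssim M^2L^2r/\sigma$. Hence $t_0\le(n_0+1)/\rho=\tilde O(r^2/\eta)$.

If $\eta\ge1/\kappa$, then $r^2/\eta\le2r^2/(\kappa^{-1}+\eta)$, and (10) follows from (7) and (9). If $\eta<1/\kappa$, then $\eta<\bar v$ and $\kappa\le2/(\kappa^{-1}+\eta)$. In this case (10) follows from (8), using $d\ell_d\le4(k\ell_k+r\ell_r)$ and $d^2\le2k^2+2r^2$.

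### D.2 An Exponential Gap between $\sigma$ and $\sigma_\star$

Take logistic comparisons, $\theta^\star=Se_1$, and the key-term features $0,\pm e_1,e_1/S,e_2,\dots,e_r$. The query $2e_1$ gives $\sigma\le4c_\star\le4e^{-2S}$. Now put mass $S^2/(S^2+r)$ on the query $e_1/S$ and mass $1/(S^2+r)$ on each of $e_1,\dots,e_r$. This design gives $\sigma_\star\ge\dot\mu_{\rm d}(1)/(S^2+r)$. In Theorem 5.1, the uninformative query affects only $t_0$.

### D.3 Proof of Proposition 7.1

An informed level $j\ge1$ starts with $H=(S^{-2}+\Lambda)I$. Then $\beta\|x\|_{H^{-1}}\le\epsilon_j/2$ for every arm, so the level never accepts an observation. The vectors $P_UH^{-1}x$ in the definition of $\mathcal E$ are therefore multiples of features from the pool.

Being typical is invariant under scaling. So it suffices that the $|\mathcal A|$ pool features and the support of $\hat p$ be typical for each block. These vectors, together with the queries and pilots of the block, are determined when the block begins. By the martingale property and Markov's inequality, each fails to be typical with probability at most $e^{-L}/|\mathcal A|$. On the arm levels every vector is typical. Thus Lemma 4.4 remains valid, and Lemma 4.5 holds with $\ell'$ in place of $\ell_r$.

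Lemmas 5.2 and 5.3 are unchanged, with $\ell_d=d$. In Step 3 of the proof of Theorem 5.1, the new version of (6) gives
$$
M^2d^2\lesssim d^2/\epsilon_j^2,\qquad(d/\ell')\,\sigma_\star d\,b(t_j)\lesssim Ld^2/\epsilon_j^2.
$$
This is (21) for the modified $I_t$, so Step 3 goes through. Step 2 also holds, because the modified $I_T$ is at most $M^2d^2(1+4N)$, which gives $\epsilon_J\le d/\sqrt{I_T}$.

For a linear schedule, $M^2d^2\ge(d/\ell')\sigma_\star d/4$ implies $I_t\ge V_t+(d/\ell')\eta_\star t$. The leading term stated in Section 7 then follows as in Appendix D.1. ∎
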